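# Stabilization over Mismatched Two-Port Cascades: An Arcsine Law and a Sharp Limit on Remote Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** A finite-dimensional linear time-invariant plant and controller, connected through a cascade of uncertain two-port channels, form a robustly stable loop exactly when the sum $\Theta$ of the arcsines of the uncertainty bounds is below their angular stability margin. This law presumes that all channels measure signals in the same norm. We ask whether mismatch can slow the accumulation of uncertainty, where mismatch is modelled by constant invertible matrices between the channels and at the two ends. For $\Theta<\pi/2$, we construct two matrices from the cascade alone. Every plant–controller pair that is robustly stable over the cascade is also robustly stable over matched channels with these matrices at the ends. For $\Theta\ge\pi/2$, only plants stabilizable by static output feedback can be robustly stabilized. A necessary and sufficient condition for the joint design of the matrices and the controller follows. If the plant has degree $n$ and is not stabilizable by static output feedback, every such design requires $\Theta<\frac{\pi}{2}(1-\frac1n)$, and this constant is best possible for each $n\ge2$. The main tool is a new inclusion between conelike sets taken in two different inner products.

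## 1 Introduction

When a controller is far from its plant, their signals cross several links, each of which distorts them and mixes the two directions of transmission. The two-port model of a networked control system (NCS) describes the $k$-th link by a transmission operator $I+\Delta_k$ with $\|\Delta_k\|\le r_k$ (Gu & Qiu, 2011). For a finite-dimensional linear time-invariant (FDLTI) plant $P$ and stabilizing controller $C$, robust stability over $l$ links is equivalent to

$$
\Theta:=\sum_{k=1}^l\arcsin r_k<\arcsin\|P\,\#\,C\|_\infty^{-1},\tag{1}
$$

where $P\,\#\,C$ is the Gang of Four matrix. Zhao, Qiu and Gu (2020) proved this for linear perturbations. Zhao, Khong and Qiu (2020) extended it to strongly causal, incrementally stable nonlinear perturbations, with $P$ or $C$ strongly causal. Both works also allow gap uncertainty in $P$ and $C$.

The arcsines in (1) add because all angles are taken in one inner product. However, the two signals at a port usually have different physical units, and each link weighs them in its own way, for instance through its characteristic impedance. Transformers and amplifiers between links have the same effect. Constant transformations are also placed deliberately at the ends of a channel, as in the scattering approach to delays (Anderson & Spong, 1989; Hirche, Matiakis & Buss, 2009).

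In this study, we allow an arbitrary constant invertible matrix, called a junction, between consecutive links and at both ends. A junction can squeeze the cone of uncertainty produced by one link before it enters the next. Can well-chosen junctions along the line therefore defeat the arcsine law?

The main contribution is an answer for FDLTI plants and controllers with any numbers of inputs and outputs. When $\Theta<\pi/2$, every robust stabilization achieved with interior junctions is also achieved by two explicit matrices at the terminals, and these do not depend on the plant or controller. When $\Theta\ge\pi/2$, robust stabilization is possible only if static output feedback already stabilizes the plant. For the remaining plants of degree $n$, we find the sharp upper limit $\frac\pi2(1-\frac1n)$ on $\Theta$.

There are several related lines of work. A given mismatched loop can be tested by structured singular value or scaled small-gain methods (Packard & Doyle, 1993; Shamma, 1994), but these tests do not compare different cascades uniformly over plants. Subadditivity of angles underlies the conelike analysis of Zhao, Khong and Qiu (2020) and the recent phase criteria for cyclic and cactus networks of Yang, Chen and Qiu (2026). Both use one norm throughout. The generalized Wielandt inequality (see Lin & Sinnamon, 2012) compares angles in two inner products, with a loss determined by a condition number. Our inclusion retains the full sum of the angles for every condition number. The degree bound uses the all-pass construction of Glover (1984) and the idea of accumulating arcsines of Hankel singular values from $\nu$-gap model reduction (Vinnicombe, 2000; see also Georgiou & Smith, 1993).

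Section 2 fixes notation, and Section 3 presents the model and the theorems. Section 4 solves the design problem for the double integrator. Section 5 contains the derivations, with three propositions proved in the appendices. Section 6 concludes.

## 2 Preliminaries

### 2.1 Signals and Systems

Let $\mathbb F=\mathbb R$ or $\mathbb C$, and let $\overline{\mathbb C}_+$ be the closed right half-plane together with $\infty$. For $x\in\mathcal L_{2e}$, write $\|x\|_T$ for its $\mathcal L_2$ norm on $[0,T]$. A causal, possibly nonlinear operator $\Delta$ has gain at most $r$ if $\|\Delta x\|_T\le r\|x\|_T$ for all $x$ and $T$.

A matrix in $\mathcal{RH}_\infty$ is called a *symbol* if it has full column rank on $\overline{\mathbb C}_+$, or equivalently a left inverse in $\mathcal{RH}_\infty$. A square symbol is a *unit*. Units form an open set in the $\mathcal H_\infty$ norm.

Throughout, plants and controllers are real rational and proper. The plant has $m\ge1$ inputs and $p\ge1$ outputs, and $q=m+p$. Right coprime factorizations $P=NM^{-1}$ and $C=N_cM_c^{-1}$ give the symbols

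$$
G=\begin{bmatrix}M\\N\end{bmatrix},\qquad K=\begin{bmatrix}N_c\\M_c\end{bmatrix}.
$$

The graph of $P$ is $\mathcal G_P=G\mathcal L_{2e}$, and the inverse graph of $C$ is $\mathcal G'_C=K\mathcal L_{2e}$. The controller stabilizes the plant if and only if $[G\ \ K]$ is a unit. We call $P$ *statically stabilizable* if some constant real $C_0$ stabilizes it, that is, if $M-C_0N$ is a unit.

### 2.2 Angles and Closed-Loop Stability

For nonzero vectors in an inner product space, let

$$
\theta(x,y)=\arccos\frac{|\langle x,y\rangle|}{|x||y|},\qquad
\angle(x,y)=\arccos\frac{\operatorname{Re}\langle x,y\rangle}{|x||y|}.
$$

Both satisfy the triangle inequality, and $\theta\le\angle$. For any symbols $G$ and $K$ of sizes $q\times m$ and $q\times p$, define the *angular margin*

$$
\Phi(G,K)=\min_{s\in\overline{\mathbb C}_+}\ \min_{v,w\ne0}\theta\big(G(s)v,K(s)w\big).
$$

At $s=0$ and $s=\infty$ the matrices are real, so the inner minimum is attained by real vectors.

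The margin is positive exactly when $[G\ \ K]$ is a unit. The norm of an oblique projection is the cosecant of the least angle between its range and kernel, so in that case

$$
\sin\Phi(G,K)=\|\Pi\|_\infty^{-1},\qquad \Pi=[G\ \ 0]\,[G\ \ K]^{-1}.\tag{2}
$$

For the symbols of $P$ and $C$ we have $\Pi=P\,\#\,C$. Thus (1) reads $\Theta<\Phi(G,K)$.

## 3 Main Results: Stabilization over Mismatched Cascades

### 3.1 Two-Port Networks with Junctions

Fix $r_1,\dots,r_l\in(0,1)$ and put

$$
\rho_k=\arcsin r_k,\qquad \Theta_k=\rho_1+\dots+\rho_k,\qquad\Theta=\Theta_l .
$$

Let the junctions $R_0,\dots,R_l$ be invertible real $q\times q$ matrices. With disturbances $d_0,\dots,d_l$, the NCS is

$$
\begin{aligned}
w_{k+1}&=R_kx_k+d_k, &&k=0,\dots,l,\\
x_k&=(I+\Delta_k)w_k, &&k=1,\dots,l,\\
x_0&\in\mathcal G_P,\qquad w_{l+1}\in\mathcal G'_C .
\end{aligned}\tag{3}
$$

Its transmission operator is $\mathcal T=R_l(I+\Delta_l)R_{l-1}\cdots R_1(I+\Delta_1)R_0$. For example, if link $k$ measures its uncertainty in the norm $|W_kx|$, then $R_0=W_1$, $R_k=W_{k+1}W_k^{-1}$ for $0<k<l$, and $R_l=W_l^{-1}$.

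**Definition 1.** The NCS is *stable* if there is $\gamma$ such that all $\mathcal L_{2e}$ solutions of (3) satisfy $\sum_k\|x_k\|_T\le\gamma\sum_k\|d_k\|_T$ for all $T$. It is *robustly stable* if it is stable for all causal $\Delta_k$ of gain at most $r_k$. It is *LTI-robustly stable* if it is stable for all $\Delta_k\in\mathcal{RH}_\infty$ with $\|\Delta_k\|_\infty\le r_k$.

Existence of solutions under nonlinear perturbations is, as usual, a separate well-posedness matter, and our estimates hold for every solution. We assume only LTI-robust stability in the necessary conditions, and prove robust stability in the sufficient ones.

We call the cascade *matched, with terminal matrices $A,B$*, if $R_0=A$, $R_l=B^{-1}$, and all interior junctions equal $I$. The sufficiency of (1) then takes the following form. Appendix A gives a short proof for the perturbation class of Definition 1.

**Proposition 1.** *If $\Theta<\Phi(AG,BK)$, then the NCS over the matched cascade with terminal matrices $A,B$ is robustly stable.*

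### 3.2 Moving the Junctions to the Terminals

Set $A_1=R_0$ and $B_1=I$. For $k<l$ with $\Theta_{k+1}<\pi/2$, take the polar decomposition

$$
R_kB_k^{-1}=U_kS_k,\qquad U_k\text{ orthogonal},\quad S_k\text{ positive definite},\tag{4}
$$

and define

$$
\begin{aligned}
A_{k+1}&=S_k^{\alpha_k}A_k, &\alpha_k&=\frac{\sin2\rho_{k+1}}{\sin2\Theta_{k+1}},\\
B_{k+1}&=S_k^{-\beta_k}U_k^{\mathsf T}, &\beta_k&=\frac{\sin2\Theta_k}{\sin2\Theta_{k+1}}.
\end{aligned}\tag{5}
$$

When $\Theta<\pi/2$, put

$$
A=A_l,\qquad B=B_lR_l^{-1}.\tag{6}
$$

**Remark 1.** If all junctions are diagonal, or block diagonal with a common partition, then so are $A$ and $B$. Also, $\alpha_k+\beta_k>1$, so the construction does not merely factor the junctions. In general, $B^{-1}A$ differs from the nominal transmission $R_l\cdots R_0$.

### 3.3 Main Theorems

**Theorem 1.** *Fix the junctions and the bounds $r_k$.*

*(a) Let $\Theta<\pi/2$, and let $A,B$ be given by (6). Every pair $(P,C)$ for which the NCS is LTI-robustly stable satisfies*

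$$
\sum_{k=1}^l\arcsin r_k<\Phi(AG,BK).\tag{7}
$$

*Hence the same pair is robustly stable over the matched cascade with terminal matrices $A,B$ and the same bounds.*

*(b) Let $\Theta\ge\pi/2$. There is a constant real $q\times p$ matrix $K_0$, depending only on the cascade, such that $[G\ \ K_0]$ is a unit whenever the NCS is LTI-robustly stable for $P$ and some $C$. In particular, every such $P$ is statically stabilizable.*

The matrices $A$, $B$ and $K_0$ do not depend on $(P,C)$. The theorem therefore applies at once to all members of any uncertain family of plants and controllers, including gap balls. For a given mismatched cascade, (7) is asserted only to be necessary. When the junctions are design variables, it leads to an exact condition. Define

$$
\Theta^*(P)=\sup_{A,B,C}\Phi(AG,BK),
$$

where $A,B$ range over invertible real matrices and $C$ over controllers. For fixed $A$, this is the one-block problem of normalized coprime factor stabilization (Glover & McFarlane, 1989).

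**Theorem 2.** *Given $P$ and $r_1,\dots,r_l$, the following are equivalent.*

1. *Some junctions and some FDLTI controller make the NCS robustly stable.*
2. *Some junctions and some FDLTI controller make it LTI-robustly stable.*
3. *Either $\Theta<\Theta^*(P)$, or $P$ is statically stabilizable.*

*If $\Theta<\Theta^*(P)$, a matched cascade suffices.*

Thus, even with all $l+1$ junctions free, solvability depends on the channels only through the sum of their arcsines. The last theorem bounds this sum in terms of the plant order.

**Theorem 3.** *If $P$ has McMillan degree $n$ and is not statically stabilizable, then*

$$
\Theta^*(P)\le\frac\pi2\Big(1-\frac1n\Big).\tag{8}
$$

*For each $n\ge2$, the right-hand side is the supremum of $\Theta^*(P)$ over such plants. It is approached by strictly proper single-input single-output plants with $A=B=I$.*

In particular, a plant of degree $n\ge1$ is statically stabilizable as soon as some controller achieves $\|P\,\#\,C\|_\infty^{-1}>\cos\frac{\pi}{2n}$. For $n\ge2$, no smaller constant has this property.

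## 4 Example: A Remote Double Integrator

Consider $P=1/s^2$, the example of Zhao, Khong and Qiu (2020). Its optimal margin without junctions is $\arcsin(4+2\sqrt2)^{-1/2}=\pi/8$. It is not statically stabilizable, since $s^2-C_0$ is never Hurwitz.

First suppose that all junctions are diagonal, as for amplifiers and transformers. Theorem 1(b) excludes $\Theta\ge\pi/2$. Otherwise $A$ and $B$ are diagonal, and $AG$ is a symbol of $\eta/s^2$ for some $\eta\neq0$. Rescaling time and changing the sign of the output preserve the optimal margin. Hence $\Theta<\pi/8$ remains necessary, however the gains are placed along the line.

For general junctions, Theorem 3 gives $\Theta^*(P)\le\pi/4$. To approach this value, take $\nu>1$ and set

$$
\eta=\sqrt{\nu^2-1},\quad a=\sqrt{2\nu-2},\quad z=\sqrt\nu,\quad
f=\frac{\nu-1+az}{\eta},\quad g=\frac{(\nu-1)z-a}{\eta},
$$

$$
A=\begin{bmatrix}1&1\\0&\eta\end{bmatrix},\qquad B=I,\qquad C(s)=-\frac{fs+g}{s+a+z}.
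$$

Then $AG$ is a symbol of $\eta/(s^2+1)$, and the closed-loop polynomial is $(s^2+as+\nu)(s+z)$. On the imaginary axis,

$$
|s^2+1|^2+\eta^2=|s^2+as+\nu|^2,\qquad
|fs+g|^2+|s+a+z|^2=(1+f^2)|s+z|^2 .
$$

By (2), $\Phi(AG,K)=\operatorname{arccot}f$. Since $f\to1$ as $\nu\downarrow1$, we obtain $\Theta^*(1/s^2)=\pi/4$.

For instance, let every link have $r_k=0.1$, so that $\rho_k\approx0.1002$. Diagonal junctions permit at most three links. The design above with $\nu=1.02$ has margin approximately $0.7358$ and permits seven. No constant junctions and FDLTI controller permit eight.

## 5 Derivation of the Main Results

### 5.1 Conelike Sets in Two Inner Products

In one inner product, two lines at angle at most $\psi_1+\psi_2$ can be joined by a step of angle at most $\psi_1$ and a step of angle at most $\psi_2$. The next proposition extends this to steps separated by a change of inner product. It is proved in Appendix B.

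**Proposition 2.** *Let $S$ be a real positive definite $q\times q$ matrix. Let $\psi_1,\psi_2>0$ satisfy $\psi:=\psi_1+\psi_2<\pi/2$, and put*

$$
\alpha=\frac{\sin2\psi_2}{\sin2\psi},\qquad\beta=\frac{\sin2\psi_1}{\sin2\psi}.
$$

*If nonzero $x,y\in\mathbb F^q$ satisfy $\theta(S^\alpha x,S^{-\beta}y)\le\psi$, then some nonzero $z\in\mathbb F^q$ satisfies*

$$
\theta(x,z)\le\psi_1,\qquad\theta(Sz,y)\le\psi_2.\tag{9}
$$

*No other pair of real exponents has this property for all $S$, even in $\mathbb R^2$.*

The exponents diverge as $\psi\to\pi/2$ with $\psi_1$ fixed. The critical case has its own statement, proved in Appendix C.

**Proposition 3.** *Let $S$ be as above, with a real orthonormal eigenbasis $e_1,\dots,e_q$ ordered by nondecreasing eigenvalue. Let $\psi_1,\psi_2>0$ and $\psi_1+\psi_2=\pi/2$. For every nonzero $x\in\operatorname{span}_{\mathbb F}(e_1,\dots,e_p)$ and every $p$-dimensional subspace $\mathcal Y\subset\mathbb F^q$, there are nonzero $y\in\mathcal Y$ and $z\in\mathbb F^q$ satisfying (9).*

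### 5.2 Proof of Theorem 1

A *path* is a sequence of nonzero vectors $x_0,\dots,x_k\in\mathbb F^q$ with

$$
\theta(R_{i-1}x_{i-1},x_i)\le\rho_i,\qquad i=1,\dots,k .
$$

A path *closes the loop at $s\in\overline{\mathbb C}_+$* if $k=l$, $x_0\in\operatorname{ran}G(s)$, and $R_lx_l\in\operatorname{ran}K(s)$. Here we require $\mathbb F=\mathbb R$ when $s\in\{0,\infty\}$, and take $\mathbb F=\mathbb C$ otherwise.

**Lemma 1.** *If the NCS is LTI-robustly stable, no path closes the loop at any $s\in\overline{\mathbb C}_+$.*

**Proof.** First, stability with $\Delta_k\in\mathcal{RH}_\infty$ implies that $F=[\mathcal TG\ \ K]$ is a unit. Indeed, for $\zeta=(\zeta_1,\zeta_2)\in\mathcal L_{2e}$, take $x_0=G\zeta_1$, $d_l=-F\zeta$, and all other $d_k=0$. This solves (3) with $w_{l+1}=-K\zeta_2$. Since $G$ and $K$ have stable left inverses, $\|\zeta\|_T\le\gamma'\|F\zeta\|_T$ for some $\gamma'$. Apply this to the real and imaginary parts of $\zeta_0e^{st}$, with $\operatorname{Re}s>0$, and let $T\to\infty$. We get $|\zeta_0|\le\gamma'|F(s)\zeta_0|$, which extends to $\overline{\mathbb C}_+$ by continuity.

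Now suppose that a path closes the loop at $s_0$. Successively rescale each $x_k$ to be the orthogonal projection of $w_k:=R_{k-1}x_{k-1}$ onto its line. The projection is nonzero because $\rho_k<\pi/2$. The matrices

$$
D_k=(x_k-w_k)w_k^*/|w_k|^2
$$

have rank at most one and norm at most $r_k$, and $(I+D_k)w_k=x_k$. Thus

$$
f(s,\tau)=\det\big[R_l(I+\tau D_l)R_{l-1}\cdots(I+\tau D_1)R_0G(s)\ \ \ K(s)\big]
$$

vanishes at $(s_0,1)$. If $s_0\in\{0,\infty\}$, the $D_k$ are real and hence admissible, a contradiction.

For $0<|\omega|<\infty$, a complex matrix of rank at most one is the value at $j\omega$ of a member of $\mathcal{RH}_\infty$ with the same norm. This is the interpolation used in the small-gain theorem (Zhou, Doyle & Glover, 1996, Chapter 9). Therefore

$$
f(j\omega,\tau)\ne0\qquad(0<|\omega|<\infty,\ \tau\in\mathbb C,\ |\tau|\le1).\tag{10}
$$

It remains to exclude $s_0$ in the open right half-plane.

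Nominal stability gives $f(s,0)\ne0$ on $\overline{\mathbb C}_+$. By (10) and Hurwitz's theorem in the variable $\tau$, neither $f(0,\tau)$ nor $f(\infty,\tau)$ vanishes for $|\tau|<1$. By the argument principle, $f(\cdot,\tau)$ then has no zeros in $\overline{\mathbb C}_+$ for $0\le\tau<1$. Let $\tau\uparrow1$ and apply Hurwitz's theorem in $s$. The function $f(\cdot,1)$ is either zero-free in the open half-plane or identically zero, and (10) excludes the second possibility. ∎

**Lemma 2.** *Let $\Theta_k<\pi/2$. If nonzero $x,v\in\mathbb F^q$ satisfy $\theta(A_kx,B_kv)\le\Theta_k$, there is a path in $\mathbb F^q$ with $x_0=x$ and $x_k=v$.*

**Proof.** For $k=1$ this is the definition. Assume the claim for $k$, and suppose that

$$
\theta\big(S_k^{\alpha_k}A_kx,\ S_k^{-\beta_k}U_k^{\mathsf T}v\big)\le\Theta_{k+1}<\pi/2 .
$$

Proposition 2, with $\psi_1=\Theta_k$ and $\psi_2=\rho_{k+1}$, gives $z$ such that

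$$
\theta(A_kx,z)\le\Theta_k,\qquad\theta(U_kS_kz,v)\le\rho_{k+1}.
$$

By induction there is a path from $x$ to $x_k=B_k^{-1}z$. By (4), $R_kx_k=U_kS_kz$, so the path extends to $v$. ∎

**Proof of Theorem 1.** (a) Suppose that (7) fails. Then for some $s$ there are nonzero $x\in\operatorname{ran}G(s)$ and $y\in\operatorname{ran}K(s)$ with $\theta(Ax,By)\le\Theta$. They can be taken real if $s\in\{0,\infty\}$. Lemma 2, applied to $x$ and $R_l^{-1}y$, gives a path that closes the loop, contradicting Lemma 1. The last assertion follows from Proposition 1.

(b) Reducing the bounds preserves LTI-robust stability. After multiplying every $\rho_k$ by $\pi/(2\Theta)$, we may assume $\Theta=\pi/2$. Then $l\ge2$ and $\Theta_{l-1}<\pi/2$. Take the polar decomposition $R_{l-1}B_{l-1}^{-1}=US$. With $e_i$ as in Proposition 3, put

$$
K_0=A_{l-1}^{-1}[e_1\ \cdots\ e_p].
$$

Suppose that $[G(s)\ \ K_0]$ is singular at some $s\in\overline{\mathbb C}_+$. Choose a nonzero $x\in\operatorname{ran}G(s)\cap\operatorname{ran}K_0$, real if $s\in\{0,\infty\}$. Apply Proposition 3 to $A_{l-1}x$ and $\mathcal Y=U^{\mathsf T}R_l^{-1}\operatorname{ran}K(s)$, with $\psi_1=\Theta_{l-1}$ and $\psi_2=\rho_l$, to obtain $y$ and $z$. Lemma 2 gives a path from $x$ to $x_{l-1}=B_{l-1}^{-1}z$. Appending $x_l=Uy$ closes the loop, contradicting Lemma 1.

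Thus $[G\ \ K_0]$ is a unit. It remains so after a small perturbation that makes the lower $p\times p$ block of $K_0$ invertible. The perturbed matrix is the symbol of a static controller. ∎

### 5.3 Proof of Theorem 2

Clearly 1 implies 2, and Theorem 1 shows that 2 implies 3. If $\Theta<\Theta^*(P)$, Proposition 1 gives 1 with a matched cascade.

It remains to treat a plant stabilized by a constant $C_0$. Let $P_0=N(M-C_0N)^{-1}\in\mathcal{RH}_\infty$ and $r=\max_kr_k$. Choose $\eta\in(0,1)$ with $\kappa:=1-r(1+\eta)>0$. Then choose $\varepsilon>0$ with $\varepsilon\|P_0\|_\infty\le\eta$ and $4\varepsilon\le\kappa\eta$. Take

$$
R_0=\begin{bmatrix}I&-C_0\\0&\varepsilon I\end{bmatrix},\qquad
R_1=\dots=R_l=\begin{bmatrix}I&0\\0&\varepsilon I\end{bmatrix},\qquad C=0 .
$$

Write $w_k=(u_k,y_k)$ and $\delta=\sum_k\|d_k\|_T$. Constants in $O(\delta)$ are independent of $T$ and of the solution. We claim that

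$$
\|y_k\|_T\le\eta\|u_k\|_T+O(\delta).\tag{11}
$$

This holds for $k=1$, because $R_0\mathcal G_P$ is the graph of $\varepsilon P_0$. If it holds for $k$, then $\|w_k\|_T\le(1+\eta)\|u_k\|_T+O(\delta)$, and so

$$
\|u_{k+1}\|_T\ge\kappa\|u_k\|_T-O(\delta),\qquad
\|y_{k+1}\|_T\le4\varepsilon\|u_k\|_T+O(\delta).\tag{12}
$$

These inequalities give (11) for $k+1$.

Since $C=0$, we have $u_{l+1}=0$. Using (12) backwards, and then (11), shows that every $w_k$ is $O(\delta)$. By (3), so is every $x_k$. ∎

### 5.4 Proof of Theorem 3

We use the following result of Glover (1984, Theorem 6.3 and Section 9).

**Lemma 3.** *Let a square $J\in\mathcal{RH}_\infty$ have a minimal balanced realization $(\mathsf A,\mathsf B,\mathsf C,\mathsf D)$ with Gramian $\operatorname{diag}(\Sigma_1,\sigma I)$, where $\Sigma_1>\sigma I$ and $\sigma>0$. Partition the realization accordingly. Let $U$ be orthogonal with $\mathsf B_2=-\mathsf C_2^{\mathsf T}U$, and put $\Gamma=\Sigma_1^2-\sigma^2I$. Define $\hat J$ by*

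$$
\begin{aligned}
\hat{\mathsf A}&=\Gamma^{-1}(\sigma^2\mathsf A_{11}^{\mathsf T}+\Sigma_1\mathsf A_{11}\Sigma_1-\sigma\mathsf C_1^{\mathsf T}U\mathsf B_1^{\mathsf T}),&
\hat{\mathsf B}&=\Gamma^{-1}(\Sigma_1\mathsf B_1+\sigma\mathsf C_1^{\mathsf T}U),\\
\hat{\mathsf C}&=\mathsf C_1\Sigma_1+\sigma U\mathsf B_1^{\mathsf T},&
\hat{\mathsf D}&=\mathsf D-\sigma U .
\end{aligned}
$$

*Then $\hat J$ is stable, its Hankel singular values are the diagonal entries of $\Sigma_1$, and $(J-\hat J)/\sigma$ is unitary on the imaginary axis. If $\Sigma_1$ is empty, $\hat J=\hat{\mathsf D}$.*

Recall that $H\in\mathcal{RH}_\infty$ is inner if $H(j\omega)^*H(j\omega)=I$. The next lemma is a form of the reduction step behind the $\nu$-gap approximation bounds of Vinnicombe (2000). We derive the version that we need.

**Lemma 4.** *Let $H\in\mathcal{RH}_\infty^{2k\times k}$ be inner and nonconstant, with least Hankel singular value $\sigma<1$. There is an inner $H'$ of the same size whose Hankel singular values are those of $H$ that exceed $\sigma$, and such that $H'(j\omega)^*H(j\omega)=\sqrt{1-\sigma^2}\,I$.*

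**Proof.** Put $c=\sqrt{1-\sigma^2}$. Take a minimal balanced realization $(\mathsf A,\mathsf B,\mathsf C,\mathsf D)$ of $H$ with Gramian $\Sigma=\operatorname{diag}(\Sigma_1,\sigma I)$. Innerness gives $\mathsf D^{\mathsf T}\mathsf D=I$ and $\mathsf D^{\mathsf T}\mathsf C=-\mathsf B^{\mathsf T}\Sigma$ (Zhou, Doyle & Glover, 1996, Chapter 13). The lower right blocks of the two Lyapunov equations give $\mathsf C_2^{\mathsf T}\mathsf C_2=\mathsf B_2\mathsf B_2^{\mathsf T}$.

Complete $\mathsf D$ to an orthogonal matrix $[\mathsf D\ \ \mathsf D_\perp]$. The matrices $\mathsf D_\perp^{\mathsf T}\mathsf C_2$ and $-c\mathsf B_2^{\mathsf T}$ have $k$ rows and the same Gram matrix, so $\mathsf D_\perp$ can be chosen to make them equal. Then $\mathsf C_2=-(\sigma\mathsf D+c\mathsf D_\perp)\mathsf B_2^{\mathsf T}$. Set

$$
\mathsf D'=c\mathsf D-\sigma\mathsf D_\perp,\qquad U=[\,\sigma\mathsf D+c\mathsf D_\perp\ \ \ -\mathsf D'\,].
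$$

The matrix $U$ is orthogonal and $-\mathsf C_2^{\mathsf T}U=[\mathsf B_2\ \ 0]$. Apply Lemma 3 to $J=[H\ \ 0]$. Using $\Sigma_1\mathsf B_1=-\mathsf C_1^{\mathsf T}\mathsf D$, we find

$$
\hat{\mathsf D}=\mathsf D'[cI\ \ \sigma I],\qquad\hat{\mathsf B}=-\Gamma^{-1}\mathsf C_1^{\mathsf T}\hat{\mathsf D}.
$$

Hence $\hat J=H'[cI\ \ \sigma I]$ for some stable $H'$. Since $[cI\ \ \sigma I]$ has orthonormal rows, $H'$ and $\hat J$ have the same Hankel singular values. Finally, $[\sigma^{-1}(H-cH')\ \ -H']$ is unitary on the imaginary axis. This gives $H'^*H'=I$ and $H'^*H=cI$ there. ∎

**Proof of Theorem 3.** We prove the bound in two steps and its sharpness in a third.

*Step 1.* Suppose that $\Phi:=\Phi(AG,BK)>\frac\pi2(1-\frac1n)$ for some $A,B,C$. We may choose $G$ of degree $n$. Inner–outer factorization gives $AG=HW$, with $W$ a unit and $H$ inner of degree at most $n$ (Zhou, Doyle & Glover, 1996, Chapter 13). By (2), the stable left inverse $L=[I\ \ 0][H\ \ BK]^{-1}$ of $H$ has norm $1/\sin\Phi$.

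Let $v\in\mathcal L_2(-\infty,0]$ have norm one. Then $Hv$ has norm one on the real line. By causality of $L$, its restriction to $(-\infty,0]$ has norm at least $\sin\Phi$. The largest Hankel singular value of $H$ therefore satisfies

$$
\sigma_1\le\cos\Phi<\sin\frac{\pi}{2n}.
$$

*Step 2.* If $p\le m$, append $m-p$ zero rows to $H$. If $p>m$, form $\operatorname{diag}(H,I_{p-m})$. The resulting inner matrix $\tilde H$ has twice as many rows as columns and the same Hankel singular values as $H$.

At most $n$ applications of Lemma 4 reduce $\tilde H$ to a constant real matrix $H_0$. Each application turns every output vector through an angle at most $\arcsin\sigma_1$. Hence

$$
\angle\big(\tilde H(j\omega)v,H_0v\big)\le n\arcsin\sigma_1<\pi/2\qquad(v\ne0).
$$

The Hermitian part of $H_0^{\mathsf T}\tilde H$ is thus uniformly positive definite on the imaginary axis. By the minimum principle for harmonic functions, it is so on $\overline{\mathbb C}_+$.

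Let $Z$ be the upper left $q\times m$ block of $H_0$. Then $Z^{\mathsf T}H$ is the leading $m\times m$ block of $H_0^{\mathsf T}\tilde H$, and hence is a unit. Writing $Z^{\mathsf T}A=[Z_1\ \ Z_2]$, we conclude that $Z_1M+Z_2N$ is a unit. After a small perturbation, $Z_1$ is invertible and $C_0=-Z_1^{-1}Z_2$ stabilizes $P$. This proves (8).

*Step 3.* Let $n\ge2$, $\chi=\pi/(2n)$, $e(t)=(\cos t,\sin t)^{\mathsf T}$, and $h(s)=s/(1+s)$. We let the plant and controller turn alternately, on separated time scales. For $0<\varepsilon<1$, define

$$
\begin{aligned}
G_\varepsilon(s)&=e(0)+\sum_{i\ \mathrm{odd}}\big[e((i+1)\chi)-e((i-1)\chi)\big]h(\varepsilon^is),\\
L_\varepsilon(s)&=e(\chi)+\sum_{i\ \mathrm{even}}\big[e((i+1)\chi)-e((i-1)\chi)\big]h(\varepsilon^is),
\end{aligned}
$$

where $1\le i\le2n-1$ in both sums.

On $\overline{\mathbb C}_+$ we have $|h(s)|\le|s|$, $|1-h(s)|\le1/|s|$, and $|2h(s)-1|\le1$. For each $s$ there is an index $i$ such that $|\varepsilon^{k}s|\ge\varepsilon^{-1/2}$ for all indices $k<i$, and $|\varepsilon^{k}s|\le\varepsilon^{1/2}$ for all indices $k>i$. The sums therefore telescope up to an error $O(\sqrt\varepsilon)$, uniformly in $s$. Up to this error, one of $G_\varepsilon(s)$ and $L_\varepsilon(s)$ equals $e(i\chi)$, and the other equals

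$$
e(i\chi)\cos\chi+\big(2h(\varepsilon^is)-1\big)\,e(i\chi+\pi/2)\sin\chi .
$$

Consequently, on $\overline{\mathbb C}_+$,

$$
L_\varepsilon^{\mathsf T}G_\varepsilon=\cos\chi+O(\sqrt\varepsilon),\qquad
|G_\varepsilon|,\ |L_\varepsilon|\le1+O(\sqrt\varepsilon).
$$

Put $K_\varepsilon=(-L_{\varepsilon,2},L_{\varepsilon,1})^{\mathsf T}$. Then $\det[G_\varepsilon\ \ K_\varepsilon]=L_\varepsilon^{\mathsf T}G_\varepsilon$, so both columns are symbols for small $\varepsilon$. Since $\sin\theta(x,y)=|\det[x\ \ y]|/(|x||y|)$ in $\mathbb C^2$,

$$
\sin\Phi(G_\varepsilon,K_\varepsilon)\ge\cos\chi-O(\sqrt\varepsilon).\tag{13}
$$

We have $G_\varepsilon(\infty)=-e(0)$ and $L_\varepsilon(\infty)=e(\pi-\chi)$. Thus $G_\varepsilon$ represents a strictly proper plant of degree at most $n$, and $K_\varepsilon$ represents a proper controller.

Since $G_\varepsilon(\infty)=-G_\varepsilon(0)$, every real linear combination of the entries of $G_\varepsilon$ vanishes somewhere on $[0,\infty]$. The plant is therefore not statically stabilizable. For small $\varepsilon$ its degree is exactly $n$, since a smaller degree would contradict (8) and (13). Letting $\varepsilon\to0$ in (13) proves sharpness. ∎

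## 6 Conclusions and Future Work

For FDLTI plants and controllers, the arcsine law survives arbitrary constant mismatch between two-port channels. Below a total angle of $\pi/2$, two terminal matrices reproduce every robust stabilization that the cascade can achieve. From $\pi/2$ on, only statically stabilizable plants can be robustly stabilized. For all other plants of degree $n$, the sharp limit is $\frac\pi2(1-\frac1n)$.

The comparison concerns stability, and it would be useful to know how (5) affects worst-case performance. We have not given an efficient method for maximizing over $A$ in $\Theta^*(P)$. The other alternative in Theorem 2, static stabilizability, is NP-hard to decide (Löfberg, 2026). Junctions with dynamics of bounded order are a further direction.

## References

Anderson, R. J., & Spong, M. W. (1989). Bilateral control of teleoperators with time delay. *IEEE Trans. Automat. Control*, 34(5).

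Georgiou, T. T., & Smith, M. C. (1993). Upper and lower bounds for approximation in the gap metric. *IEEE Trans. Automat. Control*, 38(6).

Glover, K. (1984). All optimal Hankel-norm approximations of linear multivariable systems and their $L^\infty$-error bounds. *Int. J. Control*, 39(6).

Glover, K., & McFarlane, D. (1989). Robust stabilization of normalized coprime factor plant descriptions with $H_\infty$-bounded uncertainty. *IEEE Trans. Automat. Control*, 34(8).

Gu, G., & Qiu, L. (2011). A two-port approach to networked feedback stabilization. In *Proc. 50th IEEE Conf. Decision and Control and European Control Conf.*

Hirche, S., Matiakis, T., & Buss, M. (2009). A distributed controller approach for delay-independent stability of networked control systems. *Automatica*, 45(8).

Lin, M., & Sinnamon, G. (2012). The generalized Wielandt inequality in inner product spaces. arXiv:1201.6294.

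Löfberg, J. (2026). Static output-feedback stabilization is NP-hard. arXiv:2609.16886.

Packard, A., & Doyle, J. (1993). The complex structured singular value. *Automatica*, 29(1).

Shamma, J. S. (1994). Robust stability with time-varying structured uncertainty. *IEEE Trans. Automat. Control*, 39(4).

Vinnicombe, G. (2000). *Uncertainty and Feedback: $H_\infty$ Loop-Shaping and the $\nu$-Gap Metric*. Imperial College Press.

Yang, X., Chen, W., & Qiu, L. (2026). The $\theta$-symmetric SRG with applications to stability of cactus dynamic networks. arXiv:2608.12591.

Zhao, D., Khong, S. Z., & Qiu, L. (2020). Stabilization of cascaded two-port networked systems with simultaneous nonlinear uncertainties. arXiv:2008.02152.

Zhao, D., Qiu, L., & Gu, G. (2020). Stabilization of two-port networked systems with simultaneous uncertainties in plant, controller, and communication channels. *IEEE Trans. Automat. Control*, 65(3).

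Zhou, K., Doyle, J. C., & Glover, K. (1996). *Robust and Optimal Control*. Prentice Hall.

## Appendix A. Proof of Proposition 1

Fix a solution of (3) and a horizon $T$, and work in $\mathcal L_2[0,T]$. Put $\Phi=\Phi(AG,BK)$, $\delta=\sum_k\|d_k\|_T$, $u=Ax_0$, and $v=Bw_{l+1}$. The causal projection (2) of the pair $(AG,BK)$ maps $u-cv$ to $u$ for every real $c$. Hence $\|u-cv\|_T\ge\|u\|_T\sin\Phi$, so $\theta(u,v)\ge\Phi$ when both signals are nonzero.

Since $\|x_k-w_k\|_T\le r_k\|w_k\|_T$, there is a linear operator $D_k$ on $\mathcal L_2[0,T]$ with $\|D_k\|\le r_k$ and $x_k=(I+D_k)w_k$. Set $\hat u=(I+D_l)\cdots(I+D_1)u$. By (3), $\|v-\hat u\|_T=O(\delta)$, with a constant depending only on $l$ and $B$.

If $u\neq0$, then $\theta(u,\hat u)\le\Theta$ and $\|\hat u\|_T\ge\|u\|_T\prod_k(1-r_k)$. The triangle inequality for angles gives

$$
\|v-\hat u\|_T\ge\sin(\Phi-\Theta)\,\|u\|_T\prod_k(1-r_k).
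$$

This also holds if $u=0$ or $v=0$. Therefore $\|x_0\|_T=O(\delta)$, and (3) bounds the remaining signals. ∎

## Appendix B. Proof of Proposition 2

Regard $\mathbb F^q$ as a real Euclidean space with inner product $(u,v)=\operatorname{Re}\langle u,v\rangle$. Multiplying $y$ by a unimodular scalar, we may assume $\angle(S^\alpha x,S^{-\beta}y)\le\psi$. Put

$$
\varphi_1=\frac\pi2-\psi_1,\qquad\varphi_2=\frac\pi2-\psi_2,\qquad\varphi_3=\psi .
$$

These are the angles of an acute triangle. Suppose that no $z$ satisfies (9).

*Step 1: Separation.* The convex cones

$$
\mathcal K_1=\{0\}\cup\{z:\angle(x,z)\le\psi_1\},\qquad
\mathcal K_2=\{0\}\cup\{z:\angle(Sz,y)\le\psi_2\}
$$

meet only at zero. They have compact convex bases $\mathcal B_1$ and $\mathcal B_2$, cut out by $(x,z)=1$ and $(y,Sz)=1$. The convex hull of $\mathcal B_1\cup(-\mathcal B_2)$ is compact and misses zero. Hence some functional $(\xi,\cdot)$ is positive on $\mathcal K_1\setminus\{0\}$ and negative on $\mathcal K_2\setminus\{0\}$. Together with the hypothesis, this gives

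$$
\angle(x,\xi)<\varphi_1,\qquad\angle(S^{-1}\xi,-y)<\varphi_2,\qquad\angle(S^\alpha x,S^{-\beta}y)\le\varphi_3.\tag{14}
$$

*Step 2: Normalization.* Positive rescalings of $S$, $x$ and $y$ preserve (14). The quantity

$$
\frac{|x|}{|S^\alpha x|}\cdot\frac{|S^{-1}\xi|}{|\xi|}\cdot\frac{|S^{-\beta}y|}{|y|}
$$

is multiplied by $c^{-(1+\alpha+\beta)}$ when $S$ is replaced by $cS$. Choose $c$ to make it one. Then rescale $x$ and $y$ so that $|x|=|\xi|$ and $|y|=|S^{-1}\xi|$. It follows that $|S^\alpha x|=|S^{-\beta}y|$ as well.

Let $t_i=\cot\varphi_i$, $c_i=\csc\varphi_i$, and

$$
E_i(u,v)=t_i(|u|^2+|v|^2)-2c_i(u,v).
$$

When $|u|=|v|$, this equals $2c_i|u|^2\big(\cos\varphi_i-\cos\angle(u,v)\big)$. Hence (14) yields

$$
E_1(x,\xi)+E_2(S^{-1}\xi,-y)+E_3(S^\alpha x,S^{-\beta}y)<0.\tag{15}
$$

Expand in an orthonormal eigenbasis of $S$. The left side of (15) becomes a sum of quadratic forms in the triples of coordinates of $(x,\xi,y)$. The form belonging to the eigenvalue $\lambda$ has matrix

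$$
Q(\lambda)=\begin{bmatrix}
t_1+t_3\lambda^{2\alpha}&-c_1&-c_3\lambda^{\alpha-\beta}\\
-c_1&t_1+t_2\lambda^{-2}&c_2\lambda^{-1}\\
-c_3\lambda^{\alpha-\beta}&c_2\lambda^{-1}&t_2+t_3\lambda^{-2\beta}
\end{bmatrix}.
$$

We contradict (15) by showing that $Q(\lambda)$ is positive semidefinite for every $\lambda>0$.

*Step 3: Positivity.* Put $\mu_1=t_2t_3$, $\mu_2=t_1t_3$, and $\mu_3=t_1t_2$, all positive. Expanding the sine and cosine of $\varphi_1+\varphi_2+\varphi_3=\pi$ gives

$$
\mu_1+\mu_2+\mu_3=1,\qquad c_1c_2c_3=t_1+t_2+t_3-t_1t_2t_3.\tag{16}
$$

Moreover, $1-\mu_i=\frac12c_1c_2c_3\sin2\varphi_i$. Thus

$$
\alpha=\frac{1-\mu_2}{1-\mu_3},\qquad\beta=\frac{1-\mu_1}{1-\mu_3},\tag{17}
$$

and therefore

$$
(1+\alpha-\beta,\ \ 1-\alpha+\beta,\ \ \alpha+\beta-1)=(1+\alpha+\beta)\,(\mu_1,\mu_2,\mu_3).\tag{18}
$$

Let $\lambda\ne1$. The first leading minor of $Q(\lambda)$ is positive. Since $c_i^2=1+t_i^2$, the second is

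$$
\mu_1\lambda^{2\alpha-2}+\mu_2\lambda^{2\alpha}+\mu_3\lambda^{-2}-1 .
$$

The weighted mean of the three exponents is $2[\alpha(1-\mu_3)-(1-\mu_2)]$, which vanishes by (17). This minor is therefore positive, by the strict arithmetic–geometric mean inequality.

Expanding the determinant gives

$$
\begin{aligned}
\det Q(\lambda)={}&t_1t_2t_3(\lambda^{2\alpha}+\lambda^{-2\beta-2})+2c_1c_2c_3\lambda^{\alpha-\beta-1}
-t_1(\lambda^{-2}+\lambda^{2\alpha-2\beta})\\
&-t_2(1+\lambda^{2\alpha-2\beta-2})-t_3(\lambda^{2\alpha-2}+\lambda^{-2\beta}).
\end{aligned}
$$

Set $u=(1+\alpha+\beta)\log\lambda\neq0$. By (16) and (18),

$$
\frac{\det Q(\lambda)}{2t_1t_2t_3\lambda^{\alpha-\beta-1}}
=\cosh u-1-\sum_{i=1}^3\frac{\cosh(\mu_iu)-1}{\mu_i}
=\sum_{k\ge2}\frac{u^{2k}}{(2k)!}\Big(1-\sum_{i=1}^3\mu_i^{2k-1}\Big)>0 .
$$

By Sylvester's criterion, $Q(\lambda)$ is positive definite for $\lambda\ne1$. By continuity, $Q(1)$ is positive semidefinite. This contradicts (15) and proves that $z$ exists.

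*Step 4: Uniqueness of the exponents.* Suppose that $(\alpha',\beta')$ has the same property in $\mathbb R^2$. Let $e(t)=(\cos t,\sin t)^{\mathsf T}$ and $S=\exp(\varepsilon X)$, with $X$ symmetric. Then $S^a$ turns $e(t)$ through the angle $\varepsilon ag(t)+O(\varepsilon^2)$, where $g(t)=(Xe(t),e(t+\pi/2))$. As $X$ varies, $g$ ranges over all linear combinations of $\sin2t$ and $\cos2t$.

Take $x=S^{-\alpha'}e(0)$ and $y=S^{\beta'}e(\psi)$, which satisfy the hypothesis. At $\varepsilon=0$, the two arcs of lines permitted for $Sz$ by (9) touch only at the direction $\psi_1$, because $\psi<\pi/2$. For them to meet for small $\varepsilon$, we need

$$
\varepsilon\big[g(\psi_1)-\alpha'g(0)-\beta'g(\psi)\big]\ge-O(\varepsilon^2).
$$

Both signs of $\varepsilon$ are allowed, so the bracket vanishes. The choices $g(t)=\sin2t$ and $g(t)=\sin2(\psi-t)$ give $\beta'=\beta$ and $\alpha'=\alpha$. ∎

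## Appendix C. Proof of Proposition 3

Scale $S$ so that the eigenvalue of $e_p$ is one. The span of $e_p,\dots,e_q$ has dimension $m+1$, so it contains a nonzero $y\in\mathcal Y$. Put $w=S^{-1}y$, and rescale $x$ and $y$ so that $|x|=|w|=1$ and $\langle x,w\rangle\ge0$. The expansions of $x$ and $w$ overlap only in $e_p$. Hence

$$
\langle Sx,Sw\rangle=\langle x,w\rangle\ge0,\qquad|Sx|\le1\le|Sw| .
$$

If $a\ne0$ and $\langle a,b\rangle\ge0$, then $a+b\ne0$ and $\tan\theta(a,a+b)\le|b|/|a|$. Applying this to $z=x\cos\psi_1+w\sin\psi_1$ and to $Sz$ gives

$$
\tan\theta(x,z)\le\tan\psi_1,\qquad\tan\theta(y,Sz)\le\cot\psi_1=\tan\psi_2 .
$$

These are the inequalities (9). ∎
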